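\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][]{\noindent\textbf{Proof of #1.} }{\ \rule{0.5em}{0.5em}\par\vspace{.4cm}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Generalized simplicial depth: elementary proofs of monotonicity, uniform consistency and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\sigma$-simplicial depths of Francisci, Nieto-Reyes and Agostinelli can rank points that lie beyond the convex hull of the data. Their functional central limit theorem and uniform consistency were obtained from the general theory of $U$-processes, and their monotonicity from a theorem of Liu. We give short direct proofs of these results under the original hypotheses. The limit theorems follow from one estimate on the number of random simplices that separate two points, without decoupling, chaos inequalities or any Donsker theorem. Monotonicity follows from an exact formula, which reflects the fact that a line enters and leaves a convex body once. \\

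\noindent\textbf{Keywords}: Central limit theorem, central symmetry, consistency, empirical depth, random simplex, simplicial depth.
\end{abstract}

\section{Introduction}

A statistical depth ranks the points of $\R^p$, $p\ge1$, by how central they are for a distribution $P$ \citep{Zuo}. The simplicial depth of \citet{Liu} is
\[
d_S(x;P)=\Prob(x\in\triangle[X_1,\dots,X_{p+1}]),
\]
where $X_1,X_2,\dots$ are independent with distribution $P$ and $\triangle$ denotes the convex hull. We call the convex hull of $p+1$ points a simplex even when it is degenerate. Since $d_S$ cannot distinguish points outside the convex hull of the support, \citet{FNA} introduced two generalizations, which enlarge either the simplex or the distribution. They prove four theorems, ending with a functional central limit theorem valid for every $P$. That result is our main target, but we prove all four. They are Theorems \ref{T1}, \ref{T2}, \ref{T3} and \ref{T4} below.

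In \citet{FNA} the difficult steps are delegated to earlier work. The limit theorems are deduced from \citet{AG}. That theory splits a $U$-process into its Hoeffding projections, applies the empirical central limit theorem to the linear one, and controls the others by decoupling, randomization and entropy bounds for Vapnik--Chervonenkis (VC) classes; see also \citet{dlPG}. For the classical simplicial depth, \citet{Dumbgen} also derives limit theorems from empirical process theory, and \citet{NWJ} give a recent account of the asymptotics at a fixed point. Maximality at the center and monotonicity are deduced from \citet[Theorem 3]{Liu}. That theorem is stated for absolutely continuous distributions, and is proved by comparing the probabilities that a segment enters and leaves the random simplex.

We replace these inputs by two elementary statements. The first, Proposition \ref{Pformula}, expresses the simplicial depth of a symmetric distribution as the coverage probability of a random convex set that always contains the center. Monotonicity can then be read off. The proof combines the sign changes of \citet{Wendel}, who found the value at the center, with a line crossing a polytope in $\R^{p+1}$. The latter device is used, with a different polytope, by \citet{WW}; see also \citet[Section 2]{HLO}. A related comparison between volumes of random simplices and of symmetric random polytopes is in \citet{Meckes}. We are not aware of an earlier statement of the formula.

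The second, Proposition \ref{Psep}, says that the number of sample simplices separating two points is within a factor two of its mean, up to a logarithmic error that is uniform in the points. The techniques behind it and its use are classical. The exchange with a second sample is due to \citet{VC}, and the factor two plays the same role as the offset in \citet{LRS}. Building nets from a random sample goes back to \citet{Dudley} and \citet{HW}, and summing over dyadic scales is Kolmogorov's chaining. The passage from independent blocks to $U$-statistics is that of \citet{H63}, applied to suprema by, among others, \citet{CLV}. Our contribution is to arrange them so that this one estimate does all the work that needs uniformity in $x$. Apart from basic probability, we quote only the standard description of weak convergence in $\ell^\infty$ by finite partitions.

Section \ref{Ssym} presents the formula for symmetric distributions. Section \ref{Sdepth} contains the definitions and the four theorems, and Section \ref{Sconc} compares the argument with the earlier ones. All proofs are in the supplementary material at the end.

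\section{Symmetry of random simplices}\label{Ssym}

A distribution is \emph{smooth} if it gives probability zero to every hyperplane. The distribution of $Y$ is \emph{centrally symmetric} about $\mu$ if $Y$ and $2\mu-Y$ have the same law.

\begin{proposition}\label{Pformula}
Let $Y_1,\dots,Y_{p+1}$ be independent with a distribution $Q$ that is smooth and centrally symmetric about $0$, and let $K=\conv\{\pm Y_1,\dots,\pm Y_{p+1}\}$. Then, for every $x\in\R^p$,
\[
d_S(x;Q)=2^{-p}\,\Prob(x\in K).
\]
\end{proposition}
The reason is that the $2^{p+1}$ simplices $\triangle[\pm Y_1,\dots,\pm Y_{p+1}]$ have the same law and, boundaries aside, cover $K$ exactly twice. For $p=1$ and distribution function $F$, the formula reads $2F(1-F)=\frac12\{1-(2F-1)^2\}$.

\section{The generalized simplicial depths}\label{Sdepth}

The definitions and theorems in this section are due to \citet{FNA}. Throughout, $\sigma>0$ is fixed and $P$ is a Borel probability measure on $\R^p$. For points $x_1,\dots,x_{p+1}$ with average $\bar x$, let $\triangle_\sigma[x_1,\dots,x_{p+1}]$ be the simplex with vertices $\bar x+\sigma(x_i-\bar x)$.

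\begin{definition}
The \emph{simplex enlarged} $\sigma$-simplicial depth is
\[
d_{\triangle_\sigma}(x;P)=\Prob(x\in\triangle_\sigma[X_1,\dots,X_{p+1}]).
\]
The \emph{distribution enlarged} $\sigma$-simplicial depth is $d_{P_\sigma}(x;P)=d_S(x;P_\sigma)$, where $P_\sigma$ is the law of $\bar X+\sigma(X_1-\bar X)$ and $\bar X$ is the average of $X_1,\dots,X_{p+1}$.
\end{definition}

\subsection{Properties of the population depths}

A depth $d$ is \emph{affine invariant} if $d(Ax;P\circ A^{-1})=d(x;P)$ for every affine bijection $A$ of $\R^p$.

\begin{theorem}\label{T1}
For every $P$, the depth $d_{\triangle_\sigma}(x;P)$ (i) is affine invariant, (ii) tends to $0$ as $\|x\|\to\infty$ and (iii) is upper semicontinuous in $x$. For smooth $P$, it (iv) is continuous in $x$.
\end{theorem}

\begin{theorem}\label{T2}
Statements (i)--(iv) also hold for $d_{P_\sigma}(x;P)$. If $P$ is smooth and centrally symmetric about $\mu$, then $d_{P_\sigma}(\cdot;P)$ (v) attains its maximum at $\mu$ and (vi) is nonincreasing along every ray starting at $\mu$.
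\end{theorem}

Proposition \ref{Pformula} gives slightly more than (v). The next result verifies, in the symmetric case, the uniqueness assumption under which \citet{FNA} prove convergence of the deepest point.

\begin{corollary}\label{Cunique}
If $p\ge2$ and $P$ is smooth and centrally symmetric about $\mu$, then $\mu$ is the only maximizer of $d_{P_\sigma}(\cdot;P)$.
\end{corollary}

\subsection{Definition and properties of the sample depths}

Write $\I$ for the indicator function and $k=\lfloor n/(p+1)\rfloor$.

\begin{definition}
For $n\ge p+1$, the sample simplex enlarged depth is
\[
d_{\triangle_\sigma,n}(x;P)=\binom{n}{p+1}^{-1}\sum_{1\le i_1<\dots<i_{p+1}\le n}\I(x\in\triangle_\sigma[X_{i_1},\dots,X_{i_{p+1}}]).
\]
Cut $X_1,X_2,\dots$ into consecutive blocks of length $p+1$, with averages $\bar X_1,\bar X_2,\dots$, and put $Y_i=\bar X_i+\sigma(X_{1+(i-1)(p+1)}-\bar X_i)$. For $n\ge(p+1)^2$, the sample distribution enlarged depth is
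\[
d_{P_\sigma,k}(x;P)=\binom{k}{p+1}^{-1}\sum_{1\le i_1<\dots<i_{p+1}\le k}\I(x\in\triangle[Y_{i_1},\dots,Y_{i_{p+1}}]).
\]
\end{definition}

A set \emph{separates} $x$ and $y$ if it contains exactly one of them. With $T=\triangle_\sigma[X_1,\dots,X_{p+1}]$, the probability of separation
\[
\rho(x,y)=\E\,|\I(x\in T)-\I(y\in T)|
\]
is a pseudometric on $\R^p$. The next proposition is our tool for both limit theorems. From now on, $C$ denotes a positive constant that depends only on $p$ and may change between occurrences.

\begin{proposition}\label{Psep}
Let $T_1,\dots,T_r$ be independent copies of $T$, and let $N_{xy}$ be the number of them that separate $x$ and $y$. There is a Borel function $R\ge0$ of their vertices such that $\E(3/2)^R\le(Cr)^{2p}$ and, for every outcome and all $x,y\in\R^p$,
\[
\text{(i)}\quad r\rho(x,y)\le 2N_{xy}+R,
\qquad\qquad
\text{(ii)}\quad N_{xy}\le 2r\rho(x,y)+R.
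\]
\end{proposition}
Inequality (i) yields finite nets of polynomial size for $\rho$. Inequality (ii) shows that the sample depth is almost determined by its values on such a net.

\begin{theorem}\label{T3}
For every $P$, almost surely as $n\to\infty$,
\[
\sup_{x\in\R^p}|d_{\triangle_\sigma,n}(x;P)-d_{\triangle_\sigma}(x;P)|\to0
\quad\text{and}\quad
\sup_{x\in\R^p}|d_{P_\sigma,k}(x;P)-d_{P_\sigma}(x;P)|\to0.
\]
\end{theorem}

Let $G_{\sigma,P}$ be the centered Gaussian process on $\R^p$ with
\[
\E[G_{\sigma,P}(x)G_{\sigma,P}(y)]=\Cov(g_x(X_1),g_y(X_1)),
\quad
g_x(z)=\Prob(x\in\triangle_\sigma[X_1,\dots,X_p,z]).
\]
The arrow $\rightsquigarrow$ stands for Hoffmann-J{\o}rgensen weak convergence in the space $\ell^\infty(\R^p)$ of bounded functions with the supremum norm.

\begin{theorem}\label{T4}
For every $P$, as $n\to\infty$, and with tight versions of the limits,
\begin{itemize}
\item[(i)] $\sqrt n\,\{d_{\triangle_\sigma,n}(\cdot;P)-d_{\triangle_\sigma}(\cdot;P)\}\rightsquigarrow(p+1)\,G_{\sigma,P}$;
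\item[(ii)] $\sqrt k\,\{d_{P_\sigma,k}(\cdot;P)-d_{P_\sigma}(\cdot;P)\}\rightsquigarrow(p+1)\,G_{1,P_\sigma}$.
\end{itemize}
\end{theorem}
In the last two theorems $P$ may have atoms or be concentrated on a hyperplane.

\section{Concluding remarks}\label{Sconc}

Our proof of Theorem \ref{T4} establishes tightness for the depth process as a whole. The linear projection is used only at one point at a time, in a variance computation, and the higher projections never appear. This is why decoupling and chaos inequalities are not needed.

Hoeffding's averaging could also be combined with the Donsker theorem for VC classes \citep{Dudley}, but this would leave the difficulty inside that theorem. Its usual proof requires a uniform entropy bound, symmetrization under a measurability hypothesis, chaining in a random metric, and a uniform law of large numbers for that metric. Here Proposition \ref{Psep} supplies the nets, the remainder bound and measurability together. What remains of chaining is a finite sum over fixed nets.

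For the population depth, an identity replaces the comparison of entrance and exit probabilities, and no density is required. The identity does use central symmetry, which is the hypothesis of Theorem \ref{T2}. We do not reprove the angularly symmetric case of Liu's theorem.

\clearpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

\section{Proofs}

We write $m=p+1$. The first lemma is needed only for the population results.

\begin{lemma}\label{Lgen}
If $P$ is smooth and $x$ is fixed, then almost surely $T=\triangle_\sigma[X_1,\dots,X_m]$ is nondegenerate and $x\notin\partial T$.
\end{lemma}

\begin{proof}[Lemma \ref{Lgen}]
A draw from $P$ almost surely avoids the affine hull of any $p$ given points. Adding points one at a time, we see that both $X_1,\dots,X_m$ and $x,X_2,\dots,X_m$ are almost surely affinely independent. Then $T$ is nondegenerate. It consists of the points whose barycentric coordinates relative to $X_1,\dots,X_m$ are all at least $\gamma=(1-\sigma)/m$, and on $\partial T$ one of them equals $\gamma$.

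By symmetry it suffices to consider the first coordinate $\beta$ of $x$. Given $X_2,\dots,X_m$, let $h$ be the affine function that vanishes at these points and has $h(x)=1$. Then $\beta h(X_1)=1$. So $\beta=\gamma$ forces $X_1$ into $\{z:\gamma h(z)=1\}$, which is empty or a hyperplane.
\end{proof}

\begin{proof}[Proposition \ref{Pformula}]
The simplices $S_\epsilon=\triangle[\epsilon_1Y_1,\dots,\epsilon_mY_m]$, $\epsilon\in\{-1,1\}^m$, all have the same law. By Lemma \ref{Lgen} with $\sigma=1$, almost surely none is degenerate or has $x$ on its boundary. Fix such an outcome. The $Y_i$ span $\R^p$, so
\[
L=\Big\{t\in\R^m:\sum_i t_iY_i=x\Big\}
\]
is a line. Moreover, $x\in K$ if and only if $L$ meets $B=\{t:\|t\|_1\le1\}$.

If $x\in S_\epsilon$ has barycentric coordinates $\alpha_i$, then all $\alpha_i>0$ and $t=(\epsilon_i\alpha_i)_i$ lies in $L\cap\partial B$. Every $t\in L\cap\partial B$ arises in this way, with $\alpha_i=|t_i|$, and determines $\epsilon$. Hence the number of $S_\epsilon$ containing $x$ is the number of points of $L\cap\partial B$.

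If $x\notin K$, this number is $0$. If $x\in K$, take $t\in L\cap\partial B$, with sign vector $\epsilon$, and let $v\neq0$ be the direction of $L$. For small $|s|$ we have $\|t+sv\|_1=1+s\sum_i\epsilon_iv_i$. The slope is not zero, since otherwise $\sum_i(\epsilon_iv_i)(\epsilon_iY_i)=0$ would be an affine dependence among the vertices of $S_\epsilon$. Thus $L$ meets the interior of the convex body $B$, and so meets $\partial B$ exactly twice. We have shown that, almost surely,
\[
\sum_\epsilon\I(x\in S_\epsilon)=2\,\I(x\in K).
\]
Taking expectations gives $2^{p+1}d_S(x;Q)=2\,\Prob(x\in K)$.
\end{proof}

\begin{proof}[Theorem \ref{T1}]
The construction of $\triangle_\sigma$ commutes with affine maps, which gives (i). As $T$ is compact, $x\mapsto\I(x\in T)$ vanishes at infinity, is upper semicontinuous, and is continuous off $\partial T$. Taking expectations, (ii) follows by bounded convergence, (iii) by the reverse Fatou lemma, and (iv) by bounded convergence and Lemma \ref{Lgen}.
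\end{proof}

\begin{proof}[Theorem \ref{T2}]
The distribution $P_\sigma$ is the law of $aX_1+\gamma(X_2+\dots+X_m)$, where $a=(1+p\sigma)/m>0$ and $\gamma=(1-\sigma)/m$. Conditioning on $X_2,\dots,X_m$ shows that it is smooth when $P$ is. The coefficients sum to one, so $P\mapsto P_\sigma$ commutes with affine maps. Hence (i)--(iv) follow from Theorem \ref{T1} with $(1,P_\sigma)$ in place of $(\sigma,P)$.

For (v) and (vi), translate so that $\mu=0$. Commutation with $z\mapsto-z$ shows that $P_\sigma$ is centrally symmetric about $0$, so Proposition \ref{Pformula} applies with $Q=P_\sigma$. The set $K$ is convex and contains $0$. Therefore, for $0\le s\le1$,
\[
d_{P_\sigma}(sx;P)=2^{-p}\,\Prob(sx\in K)\ge2^{-p}\,\Prob(x\in K)=d_{P_\sigma}(x;P).
\]
This is (vi), and $s=0$ gives (v).
\end{proof}

\begin{proof}[Corollary \ref{Cunique}]
Keep the same notation and let $x\ne0$. Since $p\ge2$ and $P_\sigma$ is smooth, its support contains a point $y\notin\R x$. The distance $\delta$ from $x$ to the segment $[-y,y]$ is positive. With positive probability $\|Y_i-y\|<\delta$ for all $i\le m$. In that case $K$ lies in the open $\delta$-neighborhood of the segment and misses $x$. So $\Prob(x\in K)<1=\Prob(0\in K)$.
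\end{proof}

From here on $P$ is arbitrary. The \emph{pattern} of $x$ with respect to simplices $T_1,\dots,T_r$ is the vector $(\I(x\in T_i))_{i\le r}$. We include the proof of the following well-known count.

\begin{lemma}\label{Lcount}
Any $r\ge1$ simplices in $\R^p$ produce at most $(Cr)^p$ patterns.
\end{lemma}

\begin{proof}[Lemma \ref{Lcount}]
A simplex, degenerate or not, is defined by at most $2p+2^m$ affine inequalities: at most $2p$ for its affine hull and one for each facet. So it suffices to show that $q$ affine functions divide $\R^p$ into at most $(2q+1)^p$ classes according to their signs in $\{-,0,+\}$. This is clear if $q=0$ or $p=0$, and we use induction. The classes of the first $q-1$ functions are convex. If the last function is constant, it splits none of them. Otherwise it splits only classes that meet its zero hyperplane, each into at most three parts. The total is at most $(2q-1)^p+2(2q-1)^{p-1}\le(2q+1)^p$.
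\end{proof}

\begin{proof}[Proposition \ref{Psep}]
Take further independent copies $T'_1,\dots,T'_r$, with separation counts $N'_{xy}$, and put
\[
M=\max_{x,y}\,\max\{N'_{xy}-2N_{xy},\;N_{xy}-2N'_{xy}\}\in[0,r].
\]
This is a Borel function of the vertices. Indeed, membership in a simplex is a closed condition on the point and the vertices jointly. The pairs (point, list of all vertices) giving a specified pattern thus form the intersection of a closed and an open set, which is $\sigma$-compact and has a $\sigma$-compact projection. So the occurrence of each pattern is a Borel event, and $M$ depends only on which patterns occur.

Fix the $2r$ simplices, and exchange $T_i$ with $T'_i$ with probability $1/2$, independently for each $i$. For fixed $x,y$, the mean of $(3/2)^{N_{xy}-2N'_{xy}}$ over the exchanges is a product of $r$ factors. The $i$th factor is
\[
1,\qquad \tfrac12\big(\tfrac32+\tfrac49\big)=\tfrac{35}{36}\qquad\text{or}\qquad\tfrac23,
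\]
according as none, one or both of $T_i,T_i'$ separate $x$ and $y$. So the mean is at most $1$, and the same holds with $N$ and $N'$ interchanged. By Lemma \ref{Lcount}, the maximum defining $M$ may be restricted to at most $(Cr)^{2p}$ pairs $(x,y)$, the same for all exchanges. Bound the maximum of the exponentials by their sum. Since exchanges preserve the joint law of the simplices, we obtain $\E(3/2)^M\le(Cr)^{2p}$.

Let $R$ be the integral of $M$ over $T'_1,\dots,T'_r$. Jensen's inequality gives the moment bound for $R$. Integrating $N'_{xy}\le2N_{xy}+M$ and $N_{xy}\le2N'_{xy}+M$ in the same way gives (i) and (ii).
\end{proof}

The variables $Y_i$ are independent with law $P_\sigma$. Hence the second assertion in each of Theorems \ref{T3} and \ref{T4} is the first one with $(1,P_\sigma,k)$ in place of $(\sigma,P,n)$, and we prove only the first. Put
\[
D_n=d_{\triangle_\sigma,n}(\cdot;P),\qquad D=d_{\triangle_\sigma}(\cdot;P),\qquad Z_n=\sqrt k\,(D_n-D).
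\]
Assume $k\ge4$ and define the integer $J$ by $4^J\le k<4^{J+1}$.

\begin{lemma}\label{Lnet}
\begin{itemize}
\item[(a)] For each $j\ge1$ there is a nonrandom map $\pi_j:\R^p\to\R^p$, not depending on $n$, that takes at most $e^{Cj}$ values and satisfies $\rho(x,\pi_jx)\le4^{-j}$ for all $x$.
\item[(b)] There is a random variable $R_n\ge0$ with $\E(3/2)^{R_n}\le(Ck)^{2p}$ such that
\[
\sup_x|Z_n(x)-Z_n(\pi_Jx)|\le(12+R_n)/\sqrt k.
\]
\item[(c)] For all $x,y$ and $|\lambda|\le\sqrt k$,
\[
\E e^{\lambda Z_n(x)}\le e^{\lambda^2}
\qquad\text{and}\qquad
\E e^{\lambda(Z_n(x)-Z_n(y))}\le e^{\lambda^2\rho(x,y)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}[Lemma \ref{Lnet}]
(a) In Proposition \ref{Psep}, fix an outcome with $(3/2)^R\le(Cr)^{2p}$. Points with the same pattern have $N_{xy}=0$, so (i) gives $\rho(x,y)\le R/r\le C/\sqrt r$. This is at most $4^{-j}$ for $r=C_0 16^j$, where $C_0$ is a large integer depending only on $p$. Let $\pi_j$ send each point to a fixed representative of its pattern, and apply Lemma \ref{Lcount}.

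(b) For a permutation $\tau$ of $\{1,\dots,n\}$ and $i\le k$, let
\[
T_i^\tau=\triangle_\sigma[X_{\tau((i-1)m+1)},\dots,X_{\tau(im)}].
\]
For fixed $\tau$ these are $k$ independent copies of $T$. Every set of $m$ indices occurs equally often as a block, which gives the representation of \citet{H63}:
\begin{equation}\label{av}
D_n(x)=\frac1{n!}\sum_\tau\frac1k\sum_{i=1}^k\I(x\in T_i^\tau).
\end{equation}
Let $R_n$ be the average over $\tau$ of $R(T_1^\tau,\dots,T_k^\tau)$. Its moment bound follows by convexity. By \eqref{av} and Proposition \ref{Psep}(ii),
\[
|D_n(x)-D_n(y)|\le2\rho(x,y)+R_n/k.
\]
Also $|D(x)-D(y)|\le\rho(x,y)$. Now take $y=\pi_Jx$, for which $\rho(x,y)\le4/k$.

(c) Let $\xi$ be either $\I(x\in T)$ or $\I(x\in T)-\I(y\in T)$, and let $t=\lambda/\sqrt k$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E e^{t(\xi-\E\xi)}\le e^{-t\E\xi}\,(1+t\,\E\xi+t^2\,\E\xi^2)\le e^{t^2\E\xi^2}.
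\]
By \eqref{av}, convexity and independence of the blocks, the corresponding expectation in (c) is at most $(\E e^{t(\xi-\E\xi)})^k\le e^{\lambda^2\E\xi^2}$. Finally, $\E\xi^2\le1$ in the first case and $\E\xi^2=\rho(x,y)$ in the second.
\end{proof}

\begin{proof}[Theorem \ref{T3}]
By Lemma \ref{Lnet}(b),
\[
\sup_x|D_n(x)-D(x)|\le\max_x|Z_n(\pi_Jx)|/\sqrt k+(12+R_n)/k.
\]
Let $0<\delta\le1$. The map $\pi_J$ takes at most $k^C$ values. Markov's inequality, with $\lambda=\pm\delta\sqrt k/2$ in Lemma \ref{Lnet}(c), gives
\[
\Prob\Big(\max_x|Z_n(\pi_Jx)|>\delta\sqrt k\Big)+\Prob(R_n>\delta k)
\le2k^Ce^{-\delta^2k/4}+(Ck)^{2p}(2/3)^{\delta k}.
\]
This is summable in $n$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Theorem \ref{T4}]
We use the following criterion \citep[Theorem 18.14]{vdV}. Processes with bounded paths on a set $S$ converge weakly in $\ell^\infty(S)$ to a tight limit if and only if two conditions hold. First, their finite-dimensional distributions converge. Second, for all $\delta,\eta>0$ there is a finite partition of $S$ such that the outer probability of an oscillation of at least $\delta$ within some part has upper limit at most $\eta$.

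\emph{Finite-dimensional distributions.} This is the computation of \citet{H48}. Fix $x$, let $v=\Var g_x(X_1)$ and put
\[
L_n(x)=\frac mn\sum_{i=1}^n\{g_x(X_i)-D(x)\}.
\]
A fraction $m/n$ of the simplices use $X_i$, so $\Cov(D_n(x),L_n(x))=m^2v/n=\Var L_n(x)$. Two indicators in $D_n(x)$ have covariance $0$ if they share no index and $v$ if they share exactly one. The fraction of pairs sharing exactly one index is $m^2/n+O(n^{-2})$, and the fraction sharing more is $O(n^{-2})$. Hence $\Var D_n(x)=m^2v/n+O(n^{-2})$ and
\[
\E\{D_n(x)-D(x)-L_n(x)\}^2=O(n^{-2}).
\]
By the multivariate central limit theorem for $\sqrt nL_n$, the finite-dimensional distributions of $\sqrt n(D_n-D)$ converge to those of $mG_{\sigma,P}$.

\emph{Oscillations.} For $1\le j<J$, let $W_j=\max_x|Z_n(\pi_{j+1}x)-Z_n(\pi_jx)|$. This maximum involves at most $e^{Cj}$ nonrandom pairs of points, each at $\rho$-distance at most $2\cdot4^{-j}$. Jensen's inequality and Lemma \ref{Lnet}(c) with $\lambda=\pm2^j$ give
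\[
\exp(2^j\,\E W_j)\le\E\exp(2^jW_j)\le2e^2e^{Cj},
\qquad\text{so}\qquad \E W_j\le Cj2^{-j}.
\]
Fix $l\ge1$. Once $J\ge l$, telescoping and Lemma \ref{Lnet}(b) yield
\[
\sup_x|Z_n(x)-Z_n(\pi_lx)|\le V_{n,l}:=\sum_{j=l}^{J-1}W_j+\frac{12+R_n}{\sqrt k}.
\]
The variable $V_{n,l}$ is measurable, and $\E R_n\le C\log k$ by Jensen's inequality. Therefore
\[
\limsup_{n\to\infty}\E V_{n,l}\le C\sum_{j\ge l}j2^{-j},
\]
which tends to $0$ as $l\to\infty$. The level sets of $\pi_l$ form a finite partition of $\R^p$, and on each of them $\sqrt n(D_n-D)$ oscillates by at most $2\sqrt{n/k}\,V_{n,l}$. Since $n/k\to m$, Markov's inequality gives the second condition of the criterion when $l$ is large.
\end{proof}

\end{document}
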